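# Covert Queueing without Seeing Departures: Load-Dependent Power Laws under Busy-Period Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $M/M/1$ queue of load $\rho\in(0,1)$ into which Bob inserts extra jobs with the same service law. The legitimate user, Willie, sees only the number of jobs $X$, the duration $Y$, or both, for each of $n$ busy periods. Independent Poisson insertion is known to be limited to order $\sqrt n$ jobs. We study how many jobs Bob can serve covertly, with probability tending to one, when he sees jobs arrive but never sees them leave. If he knows only the arrival times and Willie has both statistics, the optimal order is $n^{1/(1+\rho)}$, which beats the square-root law at every load. If Bob also learns whether each arrival finds the server busy, this order is unchanged. With that extra bit, the optimum against $X$ alone is asymptotic to $n(2\rho\delta/n)^{\rho/(2+2\rho)}$, where $\delta$ is the divergence budget, and the optimum against $Y$ alone has order $n(n\log^{3/2}n)^{-\rho/(1+\sqrt\rho)^2}$. Durations then restrict Bob polynomially more than counts do, reversing the ordering reported for Poisson insertion. Each converse covers all adaptive, randomized strategies with the stated information.

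## I. Introduction

Suppose that one party uses a resource while a warden inspects records of its use. How much can be used before the records give it away? For communication over a noisy channel, the usual answer is the *square-root law* of Bash *et al.* [2], whose constant was found by Wang *et al.* [3]. Lee *et al.* [4] showed that channel-state information at the transmitter can defeat this law. We ask what side information is worth when the resource is a queue.

Soltani *et al.* [5] proved square-root laws for packet insertion. Jiang *et al.* [6] studied an intruder who sees both arrivals and departures and inserts jobs when the server idles, against a warden who times his own jobs. For exponential service, their policy gives order $\sqrt n$ or less. Yardi and Bodas [7] introduced the model used here, in which Willie receives one statistic per busy period. The closest work is that of Sahithi, Yardi and Ravi [1]. For independent Poisson insertion, they proved the square-root law for the count $X$ and the duration $Y$, computed the constants $K_X$ and $K_Y$, and argued that $K_X\le K_Y$. They left other insertion mechanisms open.

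A job that arrives at an empty queue starts an ordinary busy period and leaves no trace in these statistics. An inserter who saw departures could therefore serve order $n$ jobs. We place Bob's decision upstream of the server, where he must infer that the queue is empty from a long silence in the arrivals. This type of information is familiar in admission control. The gatekeeper of Lin and Ross [8] is told when an admitted job finds the servers busy, but is not told of departures. Rules that wait a fixed time appear there and in Hassin and Ravner [9], and we borrow that idea.

We prove matching achievability and converse results in three cases.

1. *Counts.* If Bob sees the arrival times and whether each arrival finds the server busy, the optimal exponent is $1-\rho/(2+2\rho)$. We also find the exact constant (Theorem 1).
2. *Durations.* With the same information, the exponent is $1-\rho/(1+\sqrt\rho)^2$. We also find the logarithmic factor (Theorem 2).
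3. *Both statistics.* The optimal order is $n^{1/(1+\rho)}$, with the same information or with arrival times alone (Theorem 3).

The main difficulty is the third converse. Bob can pick favorable arrival patterns, and he can try to cancel the trace of one insertion with another. We construct a single test that withstands both.

Section II formulates the problem and Section III gives the results. Section IV compares the statistics, and Section V concludes. The longer calculations are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*1) The $M/M/1$ queue.* We choose the time unit so that the service rate is $\mu=1$. Willie's arrival rate is then $\lambda_w=\rho\in(0,1)$. Put
$$a=\frac{1+\rho}{2},\qquad b=\frac{1-\rho}{2},\qquad \gamma=(1-\sqrt\rho)^2 .$$
Service is driven by an independent rate-one Poisson *clock*, each ring of which removes a job if one is present. The time $\Gamma_k$ until the $k$-th ring has density $\ell_k(y)=e^{-y}y^{k-1}/(k-1)!$ and tail $L_k(y)=\Pr(\Gamma_k>y)$.

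As in [1], a busy period is called a *session*. Without insertions, the pair $Z=(X,Y)$ has density
$$p(x,y)=e^{-(1+\rho)y}\frac{(\rho y^2)^{x-1}}{x!\,(x-1)!},\qquad x\ge1,\ y>0. \tag{1}$$
This classical formula is rederived in Appendix C. Let $f$ and $g$ be the marginals of $X$ and $Y$. Both have mean $1/(1-\rho)$, and $g(y)=e^{-(1+\rho)y}I_1(2y\sqrt\rho)/(y\sqrt\rho)$. Stirling's formula and the asymptotics of the Bessel function $I_1$ give
$$f(x)\asymp x^{-3/2}(\rho/a^2)^x,\qquad g(y)\asymp(1+y)^{-3/2}e^{-\gamma y}. \tag{2}$$
We also use
$$\sum_{x\ge1}\frac{v^{2x-2}}{x!\,(x-1)!}\le e^{2v}\qquad(v\ge0), \tag{3}$$
which gives $g(y)\le e^{-\gamma y}$.

For $z>0$ and $\theta<1+\rho$, the transform $\varphi(z,\theta)=\mathbb E[z^Xe^{\theta Y}]$ is a Catalan series by (1). It equals the smaller root of
$$\Pi(w)=\rho w^2-(1+\rho-\theta)w+z \tag{4}$$
whenever the roots are real.

*2) Notation.* The positive constants $c,C$ may change from line to line. They depend on $\rho$, $\delta$ and fixed auxiliary parameters, but not on $n$, the threshold $t$, or the strategy. The symbol $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the $L^2$ norm in the queue without insertions. Logarithms are natural.

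### B. Problem formulation

Bob has a private random seed. At every arrival, his own included, he receives one of three levels of information.

- **Level 1:** the arrival time.
- **Level 2:** the arrival time, and whether the job found the server busy.
- **Level 3:** the arrival time, and the number of jobs in the system.

He learns nothing between arrivals, so every causal strategy has the following form.

**Definition 1.** At time $0$ and after each arrival, a *strategy* sets a timer $s\in[0,\infty]$ as a function of the seed and of the information received so far. If Willie's next job arrives first, the timer is cancelled. Otherwise Bob inserts a job when it expires. Zero timers produce batches, whose members are treated as successive arrivals. We require the first $n$ sessions to be almost surely finite.

Fix $U\in\{X,Y,Z\}$. As in [1], Willie observes only $U^n=(U_1,\dots,U_n)$. Let $P_n$ be its law under $H_0$ (no insertions) and $Q_n$ its law under Bob's strategy. Let $N$ be the number of Bob's jobs in the first $n$ sessions. Fix $\delta\in(0,1)$.

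**Definition 2.** A sequence $m_n$ is *achievable* if some sequence of strategies satisfies
$$\limsup_{n\to\infty}D_{\rm KL}(P_n\|Q_n)\le\delta\qquad\text{and}\qquad\Pr(N\ge m_n)\to1 .$$
We write $N_U^*(n)=\Theta(m_n)$ if both of the following hold.

1. The sequence $cm_n$ is achievable for some $c>0$.
2. For every $M_n\to\infty$, Willie has tests whose false-alarm probability tends to zero and for which, uniformly over strategies,
$$\Pr(N\ge M_nm_n\text{ and Willie decides }H_0)\to0 .$$

The divergence constraint is that of [1]. We count jobs with high probability because the mean is uninformative for general strategies: Bob could flood the queue with probability $1-e^{-\delta}$ and otherwise stay silent. For the Poisson strategies of [1], $N$ is concentrated and the two measures agree.

## III. Main Results

We first collect the tools common to the three converses.

**Lemma 1.** Let $\xi_1,\dots,\xi_n\in[0,B]$ be adapted to a filtration $(\mathcal F_i)$, and put $A=\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. For $\eta\in(0,1]$ and $r>0$,
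$$\Pr\Big(\Big|\sum_i\xi_i-A\Big|>\eta A+rB\Big)\le2e^{-\eta r}.$$

*Proof.* Since $e^v\le1+v+v^2$ for $|v|\le1$, iterated conditioning shows that $\exp\{\pm\eta(\sum_i\xi_i-A)/B-\eta^2A/B\}$ has mean at most one. Apply Markov's inequality. ∎

From now on, $\mathcal F_{i-1}$ consists of the seed and the entire history up to the arrival that opens session $i$. We write $\Pr_i$ and $\mathbb E_i$ for conditioning on it.

An insertion into a running session is a *hit*. Let $J_i$ be the number of hits in session $i$, and put
$$H_i=\{J_i\ge1\},\qquad O_i=\{J_i=0\text{ and Bob opens session }i+1\}.$$
Let $j$ range over the jobs of session $i$ that precede its first hit, or over all its jobs if there is no hit. Let $s_{ij}$ be the timer set when job $j$ arrives, and $q_{ij}$ the number of jobs then present, including job $j$.

Let $r=r_n\to\infty$ arbitrarily slowly. For a function $h$ of the statistic, the *$h$-test* accepts $H_0$ if
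$$\Big|\sum_ih(U_i)-n\,\mathbb E_{H_0}h\Big|\le r\sqrt n\,\|h\|.$$
Its false-alarm probability is at most $r^{-2}$. Willie runs a fixed number of tests and decides $H_0$ if all of them accept. A statement holds *on acceptance* if the probability that he decides $H_0$ while the statement fails tends to zero, uniformly over strategies.

**Proposition 1.** The following hold at every level.

(a) There is an i.i.d. sequence of *pieces* with density $p$ such that $Z_1,Z_2,\dots$ are the sums of consecutive blocks of $J_1+1,J_2+1,\dots$ pieces. Each piece is independent of the history up to its start. The first piece $Z_i^0=(X_i^0,Y_i^0)$ of block $i$ is the statistic that session $i$ would have had without hits. The $Z_i^0$ are i.i.d. with density $p$.

(b) We have
$$\Pr_i(O_i)\le\mathbb E_i\sum_je^{-\rho s_{ij}},\qquad \Pr_i(H_i)=\mathbb E_i\sum_je^{-\rho s_{ij}}L_{q_{ij}}(s_{ij}). \tag{5}$$
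Timers of length at least $t$ contribute at most $Ce^{-\rho t}$ to either side of the first inequality.

(c) If Willie runs the $h$-test, then on acceptance
$$\Big|\sum_i\big[h(U_i)-h(U_i^0)\big]\Big|\le2r\sqrt n\,\|h\|. \tag{6}$$
If he runs it with $h=x$ or $h=y$, then for each fixed $\eta\in(0,1]$, on acceptance,
$$\sum_i\Pr_i(H_i)\le Cr\sqrt n,\qquad N\le(1+\eta)\sum_i\Pr_i(O_i)+Cr\sqrt n. \tag{7}$$

*Proof.* See Appendix A. ∎

### A. Results on Statistic $U=X$

**Theorem 1.** Suppose that Bob has Level 2 or Level 3 information and Willie observes $X^n$. Put
$$m_X(n)=n\left(\frac{2\rho\delta}{n}\right)^{\frac{\rho}{2(1+\rho)}}.$$
Then $N_X^*(n)=\Theta(m_X(n))$. Moreover, for every $\epsilon\in(0,1)$, the sequence $(1-\epsilon)m_X(n)$ is achievable and $(1+\epsilon)m_X(n)$ is not.

*Proof.* Define $\kappa$ and $t$ by $\kappa=e^{-(1+\rho)t}=\sqrt{2\rho\delta/n}$. Then $m_X=ne^{-\rho t}=\sqrt{2\rho\delta n}\,e^t$.

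*Achievability.* Bob sets the timer to $t$ at every arrival that opens a session, and to $\infty$ otherwise. Sessions are i.i.d. A hit occurs exactly when there is no Willie arrival and no ring during the first $t$ time units. The count therefore has law $f_1=f+\kappa(f*f-f)$.

Conditioning on the first event of a session gives $f(1)=1/(1+\rho)$ and $f(x)=\frac{\rho}{1+\rho}(f*f)(x)$ for $x\ge2$. Hence $f_1/f$ equals $1-\kappa$ at $x=1$ and $1+\kappa/\rho$ elsewhere, so
$$nD_{\rm KL}(f\|f_1)=n\Big(\frac{\kappa^2}{2\rho}+O(\kappa^3)\Big)\to\delta .$$
The events $O_i$ are independent, each with probability $e^{-\rho t}(1-e^{-t})$. Thus $\Pr(N\ge(1-\epsilon)m_X)\to1$.

*Converse.* Willie runs the $x$-test with $r\le t^{1/4}$. For $j\ge2$ we have $q_{ij}\ge2$, and so $L_{q_{ij}}(s)\ge(1+s)e^{-s}$. Split these timers at $t'=t+\frac12\log t$. By (5) and (7), on acceptance,
$$\sum_i\mathbb E_i\sum_{j\ge2}e^{-\rho s_{ij}}\le Cne^{-\rho t'}+\frac{e^{t'}}{1+t'}\,Cr\sqrt n=o(m_X).$$
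Consequently $N\le(1+\eta)\sum_ie^{-\rho s_{i1}}+o(m_X)$.

Suppose that $N\ge Mm_X$, where $M=M_n\ge1+\epsilon$. Take $\eta$ small enough that $(1-3\eta)(1+\epsilon)>1$. Jensen's inequality gives
$$\sum_ie^{-(1+\rho)s_{i1}}\ge n\kappa\Big(\frac{M-o(1)}{1+\eta}\Big)^{(1+\rho)/\rho}\ge n\kappa\,\frac{M-o(1)}{1+\eta}.$$
Define
$$T=\frac{(1+\rho)\,\#\{i:X_i\ge2\}-n\rho}{\sqrt{n\rho}},$$
and define $T^0$ in the same way from the $X_i^0$. The law of $T^0$ does not depend on the strategy, and it converges to that of a standard normal variable $\mathcal N$.

The two counts differ by the number of events $H_i\cap\{X_i^0=1\}$. Each has conditional probability $e^{-(1+\rho)s_{i1}}/(1+\rho)$. By Lemma 1, on acceptance,
$$N\ge Mm_X\quad\Longrightarrow\quad T\ge T^0+(1-3\eta)M\sqrt{2\delta}. \tag{8}$$
If $M\to\infty$, Willie also rejects when $T>\sqrt M$. This proves condition 2 of Definition 2.

Now suppose that $\Pr(N\ge(1+\epsilon)m_X)\to1$, and put $v=(1-3\eta)(1+\epsilon)\sqrt{2\delta}$. Let $[\cdot]_K$ denote clipping to $[-K,K]$. Set $\psi=-v[T]_K$ if the $x$-test accepts, and $\psi=-vK$ otherwise. Then $\mathbb E_{P_n}\psi\to0$. Under Bob's strategy, (8) gives $\psi\le-v[T^0+v]_K$ with probability tending to one.

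The Donsker–Varadhan inequality $D_{\rm KL}(P\|Q)\ge\mathbb E_P\psi-\log\mathbb E_Qe^\psi$ now yields
$$\liminf_nD_{\rm KL}(P_n\|Q_n)\ge-\log\mathbb Ee^{-v[\mathcal N+v]_K}.$$
As $K\to\infty$, the right side tends to $v^2/2>\delta$. ∎

### B. Results on Statistic $U=Y$

A hit that follows a long silence lands in an unusually long session. Durations expose this, which lowers the exponent.

**Theorem 2.** Suppose that Bob has Level 2 or Level 3 information and Willie observes $Y^n$. Then
$$N_Y^*(n)=\Theta\Big(n\,\big(n\log^{3/2}n\big)^{-\rho/(1+\sqrt\rho)^2}\Big).$$

*Proof.* See Appendix B. ∎

### C. Results on Statistic $U=(X,Y)$

We need one lemma for each direction. The arrival times cut a session into $X$ *gaps*, the last of which ends with the session. Let $G(s)$ be the number of gaps longer than $s$. The first lemma measures how much $Z$ reveals about long gaps.

**Lemma 2.** Under $H_0$, for $s>0$ and $k\ge1$,
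$$\Big\|\,\mathbb E\Big[\tbinom{G(s)}{k}\,\Big|\,Z\Big]\Big\|=e^{-aks}\,\Big\|\tbinom Xk\Big\|.$$

*Proof.* See Appendix C. ∎

The second lemma supplies Willie's test function. Property (ii) says that every added piece lowers its expected value, which rules out cancellation between insertions.

**Lemma 3.** For every $t>0$ there is a function $F(x,y)\ge0$ with the following properties.

(i) $\|F\|\le C$.

(ii) $\mathbb EF(x+X,y+Y)\le(1-c)F(x,y)$ for all $(x,y)$, where $(X,Y)$ has density $p$.

(iii) Whenever $k\ge1$, $0\le d<\tau<d+t$ and $y\in[\tau,\tau+1]$,
$$\frac{\Pr(d<\Gamma_k<\tau)}{\ell_k(\tau)}\le Ce^{bt}\big(1+F(k,y)\big).$$

*Proof.* See Appendix D. ∎

**Theorem 3.** Suppose that Bob has Level 1 or Level 2 information and Willie observes both $X^n$ and $Y^n$. Then
$$N_Z^*(n)=\Theta\big(n^{1/(1+\rho)}\big)=\Theta\big(n^{\mu/(\mu+\lambda_w)}\big).$$

*Proof. Achievability.* After every arrival, Bob sets the timer to $t$ plus an independent exponential variable of rate $\rho$. This is a Level 1 strategy. The combined arrivals form a renewal process with hazard rate $\rho$ up to age $t$ and $2\rho$ afterwards. For large $t$ the mean interarrival time exceeds one, so the sessions are finite and i.i.d.

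The likelihood ratio $\Lambda$ of a complete session relative to $H_0$ is a product over its gaps. A gap of length $\sigma$ contributes $e^{-\rho(\sigma-t)^+}$, with a further factor $2$ if $\sigma>t$ and it is not the last gap. Therefore
$$\Lambda-1\le\sum_{k\ge1}\binom{G(t)}k,\qquad-\log\Lambda\le\rho\int_t^\infty G(s)\,ds .$$
The likelihood ratio of $Z$ is $R=\mathbb E[\Lambda\mid Z]$.

For a small fixed $\epsilon>0$, (2) gives $\|\binom Xk\|\le\epsilon^{-k}\|(1+\epsilon)^X\|\le C\epsilon^{-k}$. Lemma 2, with the inequalities of Jensen and Minkowski, then shows that for large $t$
$$\|(R-1)^+\|+\|(-\log R)^+\|\le Ce^{-at}.$$
The quantity $R-1-\log R$ is at most $(R-1)^2/2$ for $R\ge1$, and at most $(\log R)^2/2$ for $R\le1$. Hence
$$D_{\rm KL}(P_n\|Q_n)=n\,\mathbb E[R-1-\log R]\le Cne^{-(1+\rho)t}.$$
Choose $t$ to make the right side equal to $\delta$. Given the queue's history at the end of any session, Bob opens the next session with probability at least $e^{-\rho t}/2$. So $N\ge ne^{-\rho t}/4\ge cn^{1/(1+\rho)}$ with probability tending to one.

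*Converse.* Put $t=(\log n)/(1+\rho)$, so that
$$ne^{-\rho t}=\sqrt n\,e^{bt}=n^{1/(1+\rho)}. \tag{9}$$
Take $F$ from Lemma 3. Willie runs the $x$-test and the $h$-test with $h=\min(F,\sqrt n)$.

We first show that opening sessions forces Bob to risk hits. Condition on $\mathcal F_{i-1}$ and measure time from the opening of session $i$. Run his strategy on Willie's subsequent arrivals, reporting "busy" for each. Let $\tau$ be the time of the first insertion in this run. It is a stopping time for Willie's arrivals and is independent of the clock. The run agrees with the real one as long as the arrivals belong to session $i$.

If $\tau=\infty$, then $O_i$ cannot occur. Otherwise, condition also on the arrivals up to $\tau$. Let $0=d_1<\dots<d_k=d$ be the arrival times of the jobs preceding the insertion. These jobs all belong to session $i$ exactly on the event
$$E=\{\Gamma_j>d_{j+1}\text{ for all }j<k\}.$$
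We have $O_i=E\cap\{d<\Gamma_k<\tau\}$.

Given $\Gamma_k=y$, the earlier rings are uniform on $[0,y]$. So $\pi(y)=\Pr(E\mid\Gamma_k=y)$ is nondecreasing, and the conditional probability of $O_i$ is at most
$$\pi(\tau)\Pr(d<\Gamma_k<\tau).$$
Now consider the event that $E$ holds, that $\tau<\Gamma_k<\tau+1$, and that Willie sends no job in $(\tau,\tau+1]$. Its conditional probability is at least
$$e^{-1-\rho}\pi(\tau)\ell_k(\tau).$$
On this event $H_i$ occurs and $Z_i^0=(k,\Gamma_k)$.

Use Lemma 3(iii) when the final timer $\tau-d$ is below $t$, and Proposition 1(b) for longer timers. Averaging over the arrivals gives
$$\Pr_i(O_i)\le Ce^{-\rho t}+Ce^{bt}\,\mathbb E_i\big[(1+F(Z_i^0))\mathbf 1_{H_i}\big]. \tag{10}$$

It remains to bound $A=\sum_i\mathbb E_i[F(Z_i^0)\mathbf 1_{H_i}]$. Since $F-h\le F^2/\sqrt n$, property (i) gives
$$\sum_i\mathbb E_i[h(Z_i^0)\mathbf 1_{H_i}]\ge A-C\sqrt n .$$
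By (ii), the values of $F$ along the partial sums of pieces form a nonnegative supermartingale. The event $H_i$ is determined by the end of the first piece, and on it at least one more piece is added. Optional stopping gives
$$\sum_i\mathbb E_i[h(Z_i)\mathbf 1_{H_i}]\le\sum_i\mathbb E_i[F(Z_i)\mathbf 1_{H_i}]\le(1-c)A .$$
Apply Lemma 1 to $h(Z_i^0)\mathbf 1_{H_i}$ and to $h(Z_i)\mathbf 1_{H_i}$, with $B=\sqrt n$ and $\eta=c/4$. Since $Z_i=Z_i^0$ outside $H_i$, with probability tending to one,
$$\sum_i\big[h(Z_i^0)-h(Z_i)\big]\ge\frac c2A-Cr\sqrt n .$$
By (6), $A\le Cr\sqrt n$ on acceptance. Combining (7), (9) and (10) gives $N\le Crn^{1/(1+\rho)}$ on acceptance. Take $r=o(M_n)$. ∎

### D. A single statistic with arrival times only

At Level 1, the converses of Theorems 1 and 2 still apply, and Theorem 3 makes $cn^{1/(1+\rho)}$ achievable against either statistic. The next result is nearly sharp in light traffic. Put
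$$(z_X,\theta_X)=(a/\sqrt\rho,\,0),\qquad(z_Y,\theta_Y)=(1,\,\gamma/2).$$

**Proposition 2.** Let $U\in\{X,Y\}$. Suppose that $0<\zeta<(1+\sqrt\rho)^2/4$ and
$$z_U\,e^{-(1-\theta_U-\zeta)/\rho}<\zeta. \tag{11}$$
Then $n^\nu$ is achievable at Level 1 for every
$$\nu<1-\frac{\rho}{2(1+\rho-\theta_U-\zeta)} .$$

*Proof.* See Appendix E. ∎

Setting $\zeta=0$ in the last expression gives the exponents of Theorems 1 and 2. For small $\rho$, the value $\zeta=e^{-1/(2\rho)}$ satisfies the hypotheses for both statistics. Withholding the busy bit therefore lowers either exponent by only $O(e^{-1/(2\rho)})$ as $\rho\to0$.

## IV. Discussion

All three theorems apply at Level 2. The exponents of $n$ are as follows.

| Statistic | Exponent | $\rho=1/4$ | $\rho=1/2$ | $\rho\to1$ |
|---|---|---|---|---|
| $X$ | $1-\rho/(2+2\rho)$ | $0.900$ | $0.833$ | $3/4$ |
| $Y$ | $1-\rho/(1+\sqrt\rho)^2$ | $0.889$ | $0.828$ | $3/4$ |
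| $(X,Y)$ | $1-\rho/(1+\rho)$ | $0.800$ | $0.667$ | $1/2$ |

They have a common interpretation. Setting a timer $t$ at each opening gains about $ne^{-\rho t}$ jobs and disturbs about $ne^{-(1+\rho)t}$ sessions. The number of ordinary sessions that resemble the disturbed ones has order $n$ for counts, $ng(t)$ for durations, and $ne^{-(1+\rho)t}$ for the pair. Equating the number disturbed with the square root of each of these gives the three laws.

Since $(1+\sqrt\rho)^2<2(1+\rho)$, durations restrict Bob polynomially more than counts at Levels 2 and 3, for every load.

The same holds at Level 1 when $\rho\le1/3$. Take $U=X$ and $\zeta=0.08$. The left side of (11) increases with $\rho$ and is below $0.074$ at $\rho=1/3$, so Proposition 2 applies. Since $\zeta<0.089<\gamma/2$, it gives an exponent for counts that exceeds the upper bound for durations in Theorem 2.

The argument for $K_X\le K_Y$ in [1, Sec. IV] uses data processing. It takes the law of $Y$ given $X=x$ to be $\mathrm{Erlang}(x,\mu)$ under both hypotheses. By (1), at arrival rate $\lambda$ this law is in fact $\mathrm{Erlang}(2x-1,\lambda+\mu)$, because conditioning on the count biases the service times. It depends on $\lambda$, so the Markov chain used there does not hold. Our theorems neither use nor contradict the inequality $K_X\le K_Y$ itself, which concerns Poisson insertion.

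## V. Conclusion and Future Work

In an $M/M/1$ queue monitored only through busy-period counts and durations, watching the arrivals raises the covert throughput from order $\sqrt n$ to order $n^{1/(1+\rho)}$, and no further. With one more bit per arrival, we also obtained the optimal order against each statistic separately, and the exact constant against counts.

The exact Level 1 exponents against a single statistic remain open, as does the Level 3 order against the pair. It would also be useful to find the constants in Theorems 2 and 3 and to treat other service laws.

## Appendix A: Proof of Proposition 1

(a) Let time run only while the server is busy. By the strong Markov property, Willie's arrivals and the rings remain independent Poisson processes. Let $W$ be the number of Willie's arrivals minus the number of rings in this time scale, so that jobs opening a session are not counted.

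The $m$-th piece records the number of rings and the time elapsed between the first passages of $W$ to $-(m-1)$ and to $-m$. It has density $p$ and is independent of the preceding history.

A session ends when $W$ has fallen, since the opening, by one plus the number of hits so far. That number is nondecreasing, so the session ends at a first passage and consists of $J_i+1$ pieces. Its first piece is independent of $\mathcal F_{i-1}$ and is $\mathcal F_i$-measurable. Hence the $Z_i^0$ are i.i.d.

(b) Given the history at the arrival of job $j$, its timer $s$ expires with probability $e^{-\rho s}$. It expires with the session still running with probability $e^{-\rho s}L_{q_{ij}}(s)$. The latter events partition $H_i$, and $O_i$ requires one of the timers to expire. There are at most $X_i^0$ indices $j$, and $\mathbb E_iX_i^0=1/(1-\rho)$. This proves both (5) and the bound for long timers.

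(c) The sample $(U_i^0)$ has law $P_n$, so it passes the $h$-test with probability at least $1-r^{-2}$. This gives (6).

If $\sum_iJ_i\ge m$, then $\sum_iZ_i$ is coordinatewise at least the sum of the first $n+m$ pieces. Take $m=\lceil Cr\sqrt n\rceil$ with $C$ large. By Chebyshev's inequality, each coordinate of that sum exceeds the corresponding acceptance limit with probability tending to one. So $\sum_iJ_i\le Cr\sqrt n$ on acceptance.

Every session that Bob opens, except possibly the first, follows an event $O_i$ or $H_i$. Therefore
$$N\le1+\sum_i\mathbf 1_{O_i}+2\sum_iJ_i .$$
Applying Lemma 1 to $\mathbf 1_{H_i}$ (with $\eta=1/2$) and to $\mathbf 1_{O_i}$ gives (7). ∎

## Appendix B: Proof of Theorem 2

For a constant $c_0>0$, let $t$ be the largest solution of
$$n(1+t)^{3/2}e^{-(1+\sqrt\rho)^2t}=c_0 .$$
Then $ne^{-\rho t}$ has the order stated in the theorem. Put $\kappa=e^{-(1+\rho)t}$. Since $2(1+\rho)=(1+\sqrt\rho)^2+\gamma$, (2) gives $n\kappa^2\asymp g(t)$.

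*Achievability.* At each opening, Bob sets the timer to $t$ or to $\infty$ with equal probability. All other timers are infinite. The durations are i.i.d. with density
$$g_1(y)=g(y)+\frac\kappa2\,(g*g-g)(y-t),$$
where densities vanish at negative arguments. Because of the coin toss, $g_1\ge g/2$.

By (2), $g*g\le Cg$ and $g(v)^2/g(t+v)\le C(1+t)^{3/2}e^{\gamma t-\gamma v}$. Hence
$$nD_{\rm KL}(g\|g_1)\le n\int\frac{(g-g_1)^2}{g_1}\le Cn\kappa^2(1+t)^{3/2}e^{\gamma t}=Cc_0,$$
with $C$ independent of $c_0$. Choose $c_0\le\delta/C$. The events $O_i$ are independent with probability $e^{-\rho t}(1-e^{-t})/2$, so $\Pr(N\ge ne^{-\rho t}/4)\to1$.

*Converse.* Willie runs the $y$-test and the $h$-test with
$$h(y)=\int_0^ye^{\min(v,t)}\,dv .$$
We have $h(y)\le e^y$ for $y\le t$, and $h(y)\le e^t(1+y-t)$ for $y>t$. Since $0<\gamma<2$, (2) gives $\|h\|^2\le Ce^{2t}g(t)$. Thus $\sqrt n\,\|h\|\le Cne^{-\rho t}$.

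Let $\xi_i=e^{\min(Y_i^0,t)}$ if $H_i$ occurs and the second piece of session $i$ lasts longer than one time unit. Otherwise let $\xi_i=0$. Then $h(Y_i)-h(Y_i^0)\ge\xi_i$.

A timer $s$ set before the first hit produces that hit with probability at least $e^{-(1+\rho)s}$, and in that case $Y_i^0>s$. By Proposition 1(a),
$$\mathbb E_i\xi_i=\Pr(Y>1)\,\mathbb E_i\big[e^{\min(Y_i^0,t)}\mathbf 1_{H_i}\big]\ge c\,\mathbb E_i\sum_{j:\,s_{ij}<t}e^{-\rho s_{ij}} .$$
So $\Pr_i(O_i)\le Ce^{-\rho t}+C\,\mathbb E_i\xi_i$ by Proposition 1(b).

For large $n$ we have $\xi_i\le e^t\le ne^{-\rho t}$. Lemma 1 and (6) then give $\sum_i\mathbb E_i\xi_i\le Crne^{-\rho t}$ on acceptance. By (7), $N\le Crne^{-\rho t}$ on acceptance. Take $r=o(M_n)$. ∎

## Appendix C: Proof of Lemma 2

A session with $Z=(x,y)$ is described by its gaps $\sigma_1,\dots,\sigma_x$ and its service times $v_1,\dots,v_x$. Each list sums to $y$. The density is $\rho^{x-1}e^{-(1+\rho)y}$ on the set where
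$$\sum_{j\le m}(v_j-\sigma_j)>0\qquad\text{for all }1\le m<x .$$

We use the classical cyclic-shift argument. For almost every list of pairs $(\sigma_j,v_j)$, exactly one of its $x$ cyclic shifts satisfies this constraint, namely the one starting after the minimum of the partial sums. Each of the two simplices has volume $y^{x-1}/(x-1)!$, which proves (1).

The same argument shows that, given $Z$, any symmetric function of the gaps has the law it would have for a uniform point of the simplex. Therefore
$$\mathbb E\Big[\tbinom{G(s)}k\,\Big|\,Z=(x,y)\Big]=\binom xk\Big(1-\frac{ks}y\Big)^{x-1}\mathbf 1_{\{y>ks\}} .$$
By (1), for $y>ks$,
$$p(x,y)\Big(1-\frac{ks}{y}\Big)^{2x-2}=e^{-2aks}\,p(x,y-ks).$$
Multiply by $\binom xk^2$, integrate over $y>ks$, and sum over $x$. ∎

## Appendix D: Proof of Lemma 3

The inequality $e^{-v}<1-v+v^2/2$ at $v=1-\sqrt\rho$ reads $e^{-(1-\sqrt\rho)}<a$. We can therefore fix $\epsilon>0$ such that
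$$\epsilon<\gamma\sqrt\rho/2\qquad\text{and}\qquad e^{-(1-\sqrt\rho)}<a-\epsilon. \tag{12}$$
In particular, $\epsilon<b$.

For positive integers $k,u$ with $k-1<au$, put
$$z=\min\Big(a,\frac{k}{u\sqrt\rho}\Big),\qquad\theta=a-z\sqrt\rho,$$
and define
$$F_{k,u}(x,y)=z^{x-k}e^{\theta(y-u)-\epsilon|y-u|},\qquad w_{k,u}=\frac{\sqrt k\;e^{au-\epsilon|u-t|}}{(a-\epsilon)^k}\Big(\frac k{eu}\Big)^{k-1}.$$
Let $F=\sum w_{k,u}F_{k,u}$, summed over all such pairs.

*Proof of (i).* By (1), (3) and the choice of $\theta$,
$$\|F_{k,u}\|^2\le z^{2-2k}e^{-2\theta u}\int_0^\infty e^{-2\epsilon|y-u|}\,dy\le\epsilon^{-1}z^{2-2k}e^{-2\theta u}.$$
Put $v=uz/k$, so that $(k-1)/k<v\le1/\sqrt\rho$. Then
$$w_{k,u}\|F_{k,u}\|\le C\,\frac{\sqrt k\,e^{-\epsilon|u-t|}}{(a-\epsilon)^k}\cdot(ev)^{1-k}e^{kv\sqrt\rho}.$$
The last factor is at most $Ce^{-(1-\sqrt\rho)k}$. For $v\ge1$, this holds because $v\sqrt\rho-\log v$ decreases on $[1,1/\sqrt\rho]$. For $v<1$, it holds because $v^{1-k}\le e$. By (12), the sum over $k$ and $u$ is bounded uniformly in $t$. Minkowski's inequality gives (i).

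*Proof of (ii).* For $y'\ge0$,
$$F_{k,u}(x+x',y+y')\le F_{k,u}(x,y)\,z^{x'}e^{(\theta+\epsilon)y'} .$$
So it suffices to show that $\varphi(z,\theta+\epsilon)\le1-c$ uniformly in $k$ and $u$. The corresponding polynomial (4) satisfies
$$\Pi(1)=z(1-\sqrt\rho)-b+\epsilon\le a(1-\sqrt\rho)-b+\epsilon=\epsilon-\gamma\sqrt\rho/2<0 .$$
Also $|\Pi'|\le2$ on $[0,1]$. Hence $\Pi(1-c)<0$ for a fixed $c>0$. The roots are therefore real, and the smaller one is below $1-c$.

*Proof of (iii).* If $k-1\ge a\tau$, then $v\mapsto e^{bv}\ell_k(v)$ increases on $[0,\tau]$. Thus $\Pr(d<\Gamma_k<\tau)\le\ell_k(\tau)e^{bt}/b$, as required.

Otherwise put $u=\lceil\tau\rceil$, so that $(k,u)$ is one of the pairs above. Since $d\ge(\tau-t)^+$ and $\epsilon<b$,
$$(b+\epsilon)d\ge b(\tau-t)+\epsilon|\tau-t| .$$
Chernoff's bound gives
$$\Pr(\Gamma_k>d)\le(a-\epsilon)^{-k}e^{-(b+\epsilon)d}\le C(a-\epsilon)^{-k}e^{bt-bu-\epsilon|u-t|}.$$
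We have $(k-1)!\le\sqrt k\,(k/e)^{k-1}$, and $(u/\tau)^{k-1}\le e$ because $k-1<\tau$. Hence
$$\frac1{\ell_k(\tau)}\le C\sqrt k\,e^u\Big(\frac k{eu}\Big)^{k-1}.$$
The product of the last two bounds is $Ce^{bt}w_{k,u}$. For $y\in[\tau,\tau+1]$ we have $|y-u|\le1$, so $F(k,y)\ge w_{k,u}/e$. ∎

## Appendix E: Proof of Proposition 2

Obtain $(z,\theta)$ from $(z_U,\theta_U)$ by slightly increasing $z_X$ if $U=X$, or $\theta_Y$ if $U=Y$. Choose $\Delta<1/\rho$ close to $1/\rho$. The hypotheses are strict, so we may assume that
$$ze^{-(1-\theta-\zeta)\Delta}<\zeta,\qquad2\zeta<1+\rho-\theta,\qquad(1+\rho-\theta)^2>4\rho z. \tag{13}$$
The first inequality forces $1-\theta-\zeta>0$. By (4), $\varphi=\varphi(z,\theta)$ satisfies
$$1\le\varphi\le\frac{2z}{1+\rho-\theta}\le\frac z\zeta .$$
Choose $\beta>1/[2(1+\rho-\theta-\zeta)]$ with $1-\rho\beta>\nu$, which is possible if the increase was small. Put $t=\beta\log n$.

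*Strategy and throughput.* Bob feeds all arrivals into a simulated queue with constant service time $\Delta$. He sets the timer to $t$ when an arrival finds the simulated queue empty, and to $\infty$ otherwise. He stops after the $n$-th arrival.

For $t>\Delta$, his jobs always open simulated busy periods. Until he stops, these are therefore i.i.d. $M/D/1$ busy periods with mean count $1/(1-\rho\Delta)$. Each is followed by one of his jobs with probability $e^{-\rho t}$, independently across periods. With probability tending to one, the first $cn$ of them lie within the first $n$ arrivals, and hence within the first $n$ real sessions. Thus $\Pr(N\ge n^\nu)\to1$.

*Covertness.* Condition on $\mathcal F_{i-1}$ and measure time from the opening of real session $i$. Suppose that the timer of its $k$-th job produces a hit at time $\tau$. That job found the simulated queue empty, so $\tau\ge(k-1)\Delta+t$. The hit finds $q=k-S(\tau)\ge1$ jobs, where $S$ counts rings.

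If Bob made no later insertion, the session statistic would be $(k-q,\tau)$ plus $q+1$ independent pieces. If he also omitted this one, there would be $q$ pieces.

For $U=X$ we have $f^{*m}(x)\le\varphi^mz^{-x}$. For $U=Y$ we have $g^{*m}(y)\le\varphi^me^{-\theta y}$, since $g(y)\le e^{-\theta y}$. Write $\omega(u)$ for $z^{-u}$ or $e^{-\theta u}$, respectively. In both scenarios above, the density of the observed statistic is at most
$$\varphi\,z^ke^{\theta\tau}\zeta^{-q}\,\omega(u).$$

The conditional densities of $U_i$ and $U_i^0$ differ by at most the sum of their parts on $H_i$. Decompose the former by the last hit and the latter by the first hit. Each part is then dominated by the sum over $k$ of the corresponding scenario above.

At Level 1, all arrivals are independent of the clock. A timer expires with probability $e^{-\rho t}$, and given the arrivals, $\mathbb E\zeta^{S(\tau)}=e^{-(1-\zeta)\tau}$. By (13), the two densities therefore differ by at most
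$$C\omega(u)\,e^{-\rho t}\sum_{k\ge1}(z/\zeta)^ke^{-(1-\theta-\zeta)((k-1)\Delta+t)}\le C\omega(u)\,e^{-(1+\rho-\theta-\zeta)t}.$$

By (2) and the initial increase of the parameter, $\sum\omega^2/f$ or $\int\omega^2/g$ is finite, as appropriate. The conditional $\chi^2$-divergence of $U_i$ from its null law is thus at most $Ce^{-2(1+\rho-\theta-\zeta)t}=o(1/n)$, uniformly in the past. The chain rule and convexity give $D_{\rm KL}(Q_n\|P_n)\to0$. By Pinsker's inequality, $\mathrm{TV}(P_n,Q_n)\le\eta_n^2$ for some positive $\eta_n\to0$.

Finally, let Bob stay silent throughout with probability $\eta_n$. This preserves $\Pr(N\ge n^\nu)\to1$. The resulting law $Q_n'=(1-\eta_n)Q_n+\eta_nP_n$ satisfies
$$D_{\rm KL}(P_n\|Q_n')\le\int\frac{P_n}{Q_n'}\,(P_n-Q_n')^+\le\frac{\mathrm{TV}(P_n,Q_n)}{\eta_n}\to0 .$$
∎

## References

[1] A. V. S. S. Sahithi, A. Yardi, and J. Ravi, "Fundamental limits of covert queueing under busy-period observations," arXiv:2610.13911, 2026.

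[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, vol. 13, 2018.

[5] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of covert packet insertion," arXiv:1903.11640, 2019.

[6] B. Jiang, P. Nain, and D. Towsley, "Covert cycle stealing in a single FIFO server," arXiv:2003.05135, 2020.

[7] A. Yardi and T. Bodas, "A covert queueing problem with busy period statistic," *IEEE Commun. Lett.*, vol. 25, 2021.

[8] K. Y. Lin and S. M. Ross, "Admission control with incomplete information of a queueing system," *Oper. Res.*, vol. 51, pp. 645–654, 2003.

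[9] R. Hassin and L. Ravner, "Using memory to control admission to unobservable queues," arXiv:2606.02464, 2026.
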